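\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lc}{\mathbf{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ct}{^{\mathsf H}}
\newcommand{\ict}{^{-\mathsf H}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\DeclareMathOperator{\tr}{Tr}
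\DeclareMathOperator{\arr}{arr}

\title{Chordal Completion and Decomposition in Balanced Matrix Cones\\ with Loss of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a chordal pattern, positive semidefinite (PSD) and phase-bounded matrices can be completed from their clique blocks, and decomposed into clique blocks, with no loss. We pose both problems in congruence-invariant cones of $(d+1)$-tuples of Hermitian matrices, and ask by what factor such a cone must be widened in the worst case. Call a closed, pointed, full-dimensional convex cone of this kind balanced if it is invariant under negating the last $d$ matrices. For every balanced cone we determine the factor up to the constant $4$, and for each fixed treewidth up to $4\sqrt2$. If the cone is also closed under transposition, the factor lies between $\sqrt d$ and $4\sqrt d$, although every entrywise linear reduction to PSD matrices with a fixed block size loses at least $d$. In particular, a chordally sparse linear matrix inequality valid on an origin-symmetric convex body $D\subset\R^d$ splits into affine clique inequalities valid on $D/(4\sqrt d)$, and this order is optimal for every such $D$. For $d\ge2$ phase-bounded matrices with a common Hermitian part, the decomposition factor is exactly $2\sqrt{d-1}$. We also show that exact completability from one cone into another, not necessarily balanced, is undecidable.
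\end{abstract}

\section{Introduction}

Let $\K$ be a cone of matrices, or of tuples of matrices, defined in every size, and let $\G$ be a graph on the row indices. In the \emph{completion} problem the entries on the edges of $\G$ are given, each fully given principal block lies in $\K$, and the other entries are to be chosen so that the whole lies in $\K$. In the \emph{decomposition} problem an element of $\K$ that vanishes off the edges of $\G$ is to be written as a sum of elements of $\K$ supported on cliques. When these problems are solvable, one large conic constraint can be replaced by many small constraints of the same type. This paper measures how far from solvable they are for general cones.

\subsection{Exact completion and decomposition}

For the PSD cone, each problem is always solvable exactly when $\G$ is chordal \cite{GJSW,AHMR,PPS}. These theorems underlie much of sparse semidefinite optimization \cite{VA}. The chordal completion theorem persists for entries in a von Neumann algebra \cite{PR}; recent work on entries in a $C^*$-algebra and nonchordal patterns is in \cite{DR}. Numerical ranges of partial matrices were studied in \cite{HHW}.

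For matrices with phases in a prescribed interval, Wang, Chen, Khong and Qiu \cite{WCKQ} solved both problems on banded patterns. Zhang, Ringh and Qiu \cite{ZRQ} solved them on all chordal patterns, by mapping the phase-bounded cone linearly onto a product of two PSD cones. They observed that any cone with such a description can be treated in the same way.

Many cones of interest have no such description. A basic example is the cone of affine matrix functions that are PSD on an uncertainty set. Zheng and Fantuzzi \cite{ZF} showed that clique decomposition can fail for polynomial matrices, and restored it by using multipliers and summands of higher degree. We keep the type of the constraint fixed, and allow a margin instead.

\subsection{Problem formulation in matrix cones}

For $0<\theta<\pi/2$ and Hermitian $C_0,C_1$, the matrix $C_0+\ii\tan\theta\,C_1$ has phases in $[-\theta,\theta]$ if and only if $\pm C_1\preceq C_0$. A phase bound therefore limits one Hermitian matrix relative to another. We consider congruence-invariant convex cones $\K$ that limit $d$ Hermitian matrices $C_1,\dots,C_d$ relative to $C_0$ (Definition~\ref{def:cone}). Multiplying $C_1,\dots,C_d$ by $\lambda$ gives the widened cone $\K[\lambda]$. For phases, this multiplies $\tan\theta$ by $\lambda$. We ask:
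\begin{enumerate}
\item What is the least $\gamma(\K)$ such that, on every chordal pattern, clique blocks in $\K$ guarantee a completion in $\K[\gamma(\K)]$?
\item What is the least $\delta(\K)$ such that every chordally sparse element of $\K$ is a sum of clique-supported elements of $\K[\delta(\K)]$?
\end{enumerate}

Suppose that $\K$ is \emph{balanced}, that is, invariant under negating $(C_1,\dots,C_d)$. We define a number $w(\K)$ from arrow-shaped matrices of order $d+1$ alone, and prove in Theorem~\ref{thm:main} that
\[
w(\K)\ \le\ \gamma(\K),\ \delta(\K)\ \le\ 4\,w(\K).
\]
There is a corresponding statement for each treewidth. If $\K$ is also closed under transposition, then $w(\K)=\sqrt d$, whatever the shape of the cone. This covers every balanced cone defined by real symmetric linear matrix inequalities or by a joint numerical range.

The bound available from earlier methods is $d$. It comes from applying the phase-bounded theorem $d$ times and averaging, much as in the dilation bounds of \cite{DDSS}. Proposition~\ref{prop:barrier} shows that no entrywise linear reduction to PSD matrices with a fixed block size does better, for any balanced cone. Our upper bound instead completes the matrix in an infinite-dimensional operator algebra and reads off the answer through the commutant.

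The operators we use are the semicircular systems of Voiculescu \cite{VDN} and Shlyakhtenko \cite{Shl}. Their norm estimate, and their use for factoring linear maps through a $C^*$-algebra, are due to Haagerup and Pisier \cite{HP}. The form of $w(\K)$ was suggested by the link between commuting maps and row and column Hilbert spaces found by Oikhberg and Pisier \cite{OP}. What we add is that this construction solves the chordal problems, and that no other method improves on it by more than a constant.

Finally, Theorem~\ref{thm:undec} shows that for pairs of cones, not necessarily balanced, exact completability is undecidable even on block tridiagonal patterns.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and collects known facts. Section~\ref{sec:cones} introduces matrix cones and their widths. The main theorem is proved in Section~\ref{sec:main} and applied to numerical ranges and phases in Section~\ref{sec:nr}. Section~\ref{sec:undec} treats undecidability, and Section~\ref{sec:concl} lists open questions. Two routine lemmas are proved in the appendix.

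\section{Preliminaries}\label{sec:prelim}

\subsection{Nomenclature}

We write $\HH^n$ for the Hermitian $n\times n$ matrices, $\|\cdot\|$ for the Euclidean or operator norm, and $\hs{\cdot}$ for the Frobenius norm. Inner products are conjugate-linear in the first argument. Congruences, direct sums and transposes act on tuples componentwise. For $P\in\HH^n$ and $v\in\R^{d+1}$, $P\otimes v$ is the tuple $(v_0P,\dots,v_dP)$. For $B\in(\HH^n)^d$ and $\xi\in\C^n$ we put
\[
[B\xi]:=\begin{bmatrix}B_1\xi&\cdots&B_d\xi\end{bmatrix}\in\C^{n\times d}.
\]
If $F\in\C^{d\times d}$ has rows $f_1\tp,\dots,f_d\tp$, then $\hs{[B\xi]F}=\|\sum_iB_i\xi\otimes f_i\|$.

\subsection{Chordal graphs}

Patterns are finite undirected graphs with a loop at every vertex. A graph is \emph{chordal} if it has no induced cycle of length four or more. Such a graph has a vertex whose neighbors form a clique \cite{VA}. Its \emph{treewidth} is the size of its largest clique minus one. We recall the following result together with its short proof.

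\begin{lemma}[Paulsen and Rodman \cite{PR}]\label{lem:vn}
Let $M$ be a partial matrix with a chordal pattern and entries in a von Neumann algebra $\M$. If every clique block of $M$ is positive, then $M$ has a positive completion with entries in $\M$.
\end{lemma}

\begin{proof}
Add $\varepsilon>0$ to the diagonal. Take a vertex $v$ whose other neighbors form a clique $S$, and let $R$ be the set of remaining vertices. By induction, the block on $S\cup R$ has a positive invertible completion. Set $M_{vR}=M_{vS}M_{SS}^{-1}M_{SR}$, or zero if $S$ is empty. The Schur complement of $M_{SS}$ is block diagonal with positive invertible blocks, so this completion is positive and invertible. The completions stay bounded as $\varepsilon\to0$, and any weak operator limit point completes $M$.
\end{proof}

We also use Kesten's theorem \cite{Kes}: for $d\ge2$, the adjacency operator of the infinite $d$-regular tree has norm $2\sqrt{d-1}$.

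\subsection{Convex bodies}

A \emph{body} is a compact convex set with the origin in its interior. A body $D\subset\R^d$ is \emph{symmetric} if $D=-D$. By Auerbach's lemma, a symmetric body satisfies $\pm e_i\in D\subseteq[-1,1]^d$ in suitable linear coordinates. By John's theorem \cite{John}, if the ellipsoid of least volume containing a body $D$ is the unit ball, then there are unit vectors $u_l\in D$ and finitely many weights $c_l>0$ with
\begin{equation}\label{eq:john}
\sum_lc_lu_l=0,\qquad \sum_lc_lu_lu_l\tp=I,\qquad \sum_lc_l=d.
\end{equation}

\section{From phase-bounded cones to matrix cones}\label{sec:cones}

The following cones are the finite-dimensional abstract operator systems (see \cite{FNT}), written in convenient coordinates. Throughout, $d\ge1$.

\begin{definition}\label{def:cone}
A \emph{matrix cone} is a sequence $\K=(\K_n)_{n\ge1}$ of closed convex cones $\K_n\subseteq(\HH^n)^{d+1}$ such that
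\begin{enumerate}
\item $X\ct CX\in\K_m$ whenever $C\in\K_n$ and $X\in\C^{n\times m}$;
\item $\K_1=\{(t,tx):t\ge0,\ x\in D_{\K}\}$ for some body $D_{\K}\subset\R^d$.
\end{enumerate}
For real $\lambda\ne0$, put $\K[\lambda]=\{(C_0,\lambda C_1,\dots,\lambda C_d):C\in\K\}$. The cone is \emph{balanced} if $\K[-1]=\K$.
\end{definition}

Any pointed, full-dimensional $\K_1$ satisfies the second condition after a linear change of variables. Our main example is, for a body $D\subset\R^d$,
\[
\Lc(D):=\Big\{C:\ C_0+\sum_{i=1}^dx_iC_i\succeq0\ \text{ for all }x\in D\Big\}.
\]
Equivalently, the joint numerical range of $C$ lies in the cone $\Lc(D)_1$. This matrix cone is closed under transposition, and it is balanced when $D$ is symmetric. Moreover, $\Lc(D)[\lambda]=\Lc(D/\lambda)$. After a linear change of variables, the cone of matrices with phases in $[\alpha,\beta]$, where $0<\beta-\alpha<\pi$, is $\Lc([-1,1])$.

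Define the \emph{ball} and the \emph{dual} of $\K$ by
\[
\B_n(\K)=\{B\in(\HH^n)^d:(I,B)\in\K_n\},\qquad
\K_n^*=\Big\{A:\sum_{i=0}^d\tr(A_i\tp C_i)\ge0\ \text{ for all }C\in\K_n\Big\}.
\]
Note the transpose in the pairing. We omit the subscript $n$ when all sizes are allowed.

\begin{lemma}\label{lem:basic}
Let $\K$ be a matrix cone.
\begin{enumerate}
\item Every $C\in\K_n$ has $C_0\succeq0$ and equals $V\ct(I,B)V$, where $V=C_0^{1/2}$ and $B\in\B_n(\K)$.
\item Each $\B_n(\K)$ is a body. The ball $\B(\K)$ is closed under direct sums, and under $B\mapsto X\ct BX$ for contractions $X$.
\item $\K^*$ is a matrix cone, $\K^{**}=\K$, and $\K[\lambda]^*=\K^*[1/\lambda]$. A Hermitian tuple $A$ lies in $\K^*$ if and only if $\sum_{i=0}^dA_i\otimes C_i\succeq0$ for all $C\in\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

If $\K$ is balanced, it follows that $\K^*$ is balanced and that
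\begin{equation}\label{eq:polar}
A\in\B(\K^*)\iff\Big\|\sum_{i=1}^dA_i\otimes B_i\Big\|\le1\ \text{ for all }B\in\B(\K).
\end{equation}

\begin{definition}
Let $\gamma_{\G}(\K)$ be the infimum of the $\lambda>0$ such that every partial tuple with pattern $\G$ and clique blocks in $\K$ has a completion in $\K[\lambda]$. Let $\delta_{\G}(\K)$ be the infimum of the $\lambda>0$ such that every element of $\K$ with sparsity pattern $\G$ is a sum of clique-supported elements of $\K[\lambda]$. Their suprema over chordal graphs of treewidth at most $k$ are denoted by $\gamma_k(\K),\delta_k(\K)$, and over all chordal graphs by $\gamma(\K),\delta(\K)$.
\end{definition}

For nonchordal $\G$ both constants are infinite, as the tuples $(C_0,0)$ show. The duality between the two problems, familiar from \cite{AHMR,ZRQ}, now exchanges $\K$ and $\K^*$.

\begin{lemma}\label{lem:dual}
We have $\delta_{\G}(\K)=\gamma_{\G}(\K^*)$, and finite infima are attained.
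\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

For $Y=[y_1\ \cdots\ y_d]\in\C^{k\times d}$, the \emph{arrow tuple} $\arr(Y)\in(\HH^{k+1})^d$ is given by
\[
\arr(Y)_i=\begin{bmatrix}0&y_i\\y_i\ct&0\end{bmatrix}.
\]

\begin{definition}
For a balanced matrix cone $\K$ and $F\in\C^{d\times d}$, put
\[
\Y_k(\K)=\{Y\in\C^{k\times d}:\arr(Y)\in\B_{k+1}(\K)\},\qquad r_k(\K,F)=\max_{Y\in\Y_k(\K)}\hs{YF}.
\]
The \emph{widths} of $\K$ are
\[
w_k(\K)=\inf_{F\text{ invertible}}r_k(\K,F)\,r_d(\K^*,F\ict),\qquad w(\K)=w_d(\K).
\]
\end{definition}

Clearly $w(\K^*)=w(\K)$. In the language of operator spaces \cite{Pis}, $w(\K)$ is a completely bounded distance to column Hilbert space. We shall not need that interpretation.

\begin{lemma}\label{lem:arrow}
Let $\K$ be balanced, and abbreviate $\Y_k=\Y_k(\K)$ and $r_k=r_k(\K,F)$.
\begin{enumerate}
\item $\Y_k$ is a body, and $U\Y_k\subseteq\Y_m$ for every contraction $U\in\C^{m\times k}$.
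\item $[B\xi]\in\Y_n$ for every $B\in\B_n(\K)$ and every unit vector $\xi$.
\item The set $\mathcal S=\{Y\ct Y:Y\in\Y_d\}$ is compact and convex. It contains $Y\ct Y$ for all $k$ and all $Y\in\Y_k$.
\item $r_k\le r_{k+1}\le\sqrt{1+1/k}\;r_k$, and $r_k=r_d$ for $k\ge d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 follows from Lemma~\ref{lem:basic}(2) with $X=U\ct\oplus1$.

For statement 2, the tuple $B\oplus(-B)\in\B(\K)$ is unitarily equivalent to $\left[\begin{smallmatrix}0&B\\B&0\end{smallmatrix}\right]$. Compressing the latter by $I\oplus\xi$ gives $\arr([B\xi])$.

If $Y\in\Y_k$, then statement 1 and the polar decomposition give $(Y\ct Y)^{1/2}\in\Y_d$. Convexity of $\mathcal S$ now follows by applying statement 2 to $\arr(Y)\oplus\arr(Y')$ and $\xi=\sqrt t\,e_{d+1}\oplus\sqrt{1-t}\,e_{d+1}$. This proves statement 3, and also $r_k\le r_d$.

The remaining inequalities follow from statement 1, by appending a zero row to $Y$ or by deleting the row in which $YF$ has least norm.
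\end{proof}

\section{Completability, decomposability, and the width}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\K$ be a balanced matrix cone of $(d+1)$-tuples.
\begin{enumerate}
\item For every $k\ge1$,
\[
w_k(\K)\le\gamma_k(\K)\le4\,w_{k+1}(\K)\le4\sqrt{1+1/k}\;w_k(\K).
\]
The same bounds hold for $\delta_k(\K)$, with the widths of $\K^*$.
\item Both $\gamma(\K)$ and $\delta(\K)$ lie between $w(\K)$ and $\min\{4w(\K),d\}$.
\item $w(\K)\ge\sqrt d$, with equality if $\K$ is closed under transposition.
\end{enumerate}
\end{theorem}

We prove the upper bound, the lower bound and the bound $d$ in turn, and then evaluate the width. The first two lemmas do not need $\K$ to be balanced.

\begin{lemma}[Completion through the commutant]\label{lem:transfer}
Let $s_1,\dots,s_d,t_1,\dots,t_d$ be bounded self-adjoint operators on a Hilbert space, and let $\Omega$ be a unit vector, such that for all $i,j$,
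\[
s_it_j=t_js_i,\qquad\langle\Omega,s_i\Omega\rangle=\langle\Omega,t_j\Omega\rangle=0,\qquad\langle\Omega,s_it_j\Omega\rangle=\delta_{ij}.
\]
Suppose that $\alpha,\beta>0$ satisfy
\[
\sum_iB_i\otimes s_i\succeq-\alpha I\ \text{ for all }B\in\B_{k+1}(\K),\qquad
\sum_iA_i\otimes t_i\succeq-\beta I\ \text{ for all }A\in\B(\K^*).
\]
Then $\gamma_k(\K)\le\alpha\beta$.
\end{lemma}

\begin{proof}
Let $C$ be a partial tuple of order $n$ with clique blocks in $\K$, on a chordal pattern of treewidth at most $k$. Let $\M$ be the von Neumann algebra generated by the $s_i$. By Lemma~\ref{lem:basic}(1), the partial matrix
\[
M=C_0\otimes1+\alpha^{-1}\sum_{i=1}^dC_i\otimes s_i
\]
has positive clique blocks. Lemma~\ref{lem:vn} gives a positive completion $\widehat M$ over $\M$. Define
\[
(\widehat C_0)_{uv}=\langle\Omega,\widehat M_{uv}\Omega\rangle,\qquad
(\widehat C_j)_{uv}=\alpha\langle\Omega,\widehat M_{uv}t_j\Omega\rangle\quad(1\le j\le d).
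\]
These matrices are Hermitian because $t_j$ commutes with $\M$. By the assumptions on $\Omega$, they agree with $C$ on the pattern.

Take $A\in\K_n^*$. The operator matrix $N=A_0\otimes1+\beta^{-1}\sum_{j\ge1}A_j\otimes t_j$ is positive, again by Lemma~\ref{lem:basic}(1). The entries of $L=N^{1/2}$ commute with $\M$. Therefore
\begin{align*}
\tr(A_0\tp\widehat C_0)+\frac1{\alpha\beta}\sum_{j=1}^d\tr(A_j\tp\widehat C_j)
&=\sum_{u,v}\langle\Omega,\widehat M_{uv}N_{uv}\Omega\rangle\\
&=\sum_z\sum_{u,v}\langle L_{zu}\Omega,\widehat M_{uv}L_{zv}\Omega\rangle\ \ge0.
\end{align*}
Since $\K^{**}=\K$, this says that $\widehat C\in\K[\alpha\beta]$.
\end{proof}

\begin{lemma}\label{lem:fock}
Let $F\in\C^{d\times d}$ be invertible. Suppose that $\hs{[B\xi]F}\le a$ and $\hs{[A\eta]F\ict}\le b$ for all $B\in\B_{k+1}(\K)$, all $A\in\B(\K^*)$ and all unit vectors $\xi,\eta$. Then $\gamma_k(\K)\le4ab$.
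\end{lemma}

\begin{proof}
Let $f_i\tp$ and $g_j\tp$ be the rows of $F$ and $F\ict$, so that $\langle f_i,g_j\rangle=\delta_{ij}$. On the full Fock space $\C\Omega\oplus\bigoplus_{m\ge1}(\C^d)^{\otimes m}$, let $\ell(f)$ and $\rho(g)$ be the operators that tensor with $f$ on the left and with $g$ on the right. They satisfy
\[
\ell(f)^*\ell(f')=\langle f,f'\rangle1,\qquad[\ell(f),\rho(g)]=0,\qquad[\ell(f)^*,\rho(g)]=\langle f,g\rangle P_\Omega,
\]
where $P_\Omega$ is the projection onto $\C\Omega$. The first relation also holds for $\rho$. Put
\[
s_i=\ell(f_i)+\ell(f_i)^*,\qquad t_j=\rho(g_j)+\rho(g_j)^*.
\]
Then $[s_i,t_j]=(\langle f_i,g_j\rangle-\langle g_j,f_i\rangle)P_\Omega=0$. Since $s_i\Omega=f_i$ and $t_j\Omega=g_j$, the conditions on $\Omega$ in Lemma~\ref{lem:transfer} hold. For $B\in\B_{k+1}(\K)$,
\[
\Big\|\sum_iB_i\otimes\ell(f_i)\Big\|^2=\Big\|\sum_{i,j}\langle f_i,f_j\rangle B_iB_j\Big\|=\max_{\|\xi\|=1}\hs{[B\xi]F}^2\le a^2.
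\]
Adding the adjoint gives $\|\sum_iB_i\otimes s_i\|\le2a$. In the same way $\|\sum_iA_i\otimes t_i\|\le2b$. Apply Lemma~\ref{lem:transfer} with $\alpha=2a$ and $\beta=2b$.
\end{proof}

For the converse, we extract a matrix $F$ from an arbitrary completion of one particular partial tuple.

\begin{lemma}\label{lem:lower}
If $\K$ is balanced, then $w_k(\K)\le\gamma_k(\K)$.
\end{lemma}

\begin{proof}
Let $\lambda=\gamma_k(\K)$, which we may assume finite, and fix $0<\varepsilon<1$. By Lemma~\ref{lem:arrow}(1), there is a finite set $\Y'\subset\Y_k(\K)$ whose convex hull contains $(1-\varepsilon)\Y_k(\K)$ and which is invariant under left multiplication by signed permutation matrices.

Form a graph from the clique $\{1,\dots,k\}$ by adding, for each $Y\in\Y'$, a vertex adjacent to exactly that clique. It is chordal and has treewidth $k$. Prescribe the block $(I,\arr(Y))$ on $\{1,\dots,k,Y\}$. These blocks lie in $\K$ and agree on their overlaps.

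By Lemma~\ref{lem:basic}(1), a completion in $\K[\lambda]$ has the form $V\ct(I,\lambda T)V$ with $T\in\B(\K)$. The columns $v_1,\dots,v_k$ and $v_Y$ of $V$ are unit vectors, and
\[
Y_{ai}=\lambda\langle T_iv_a,v_Y\rangle\qquad(1\le a\le k,\ 1\le i\le d).
\]
For every $W\in\C^{k\times d}$ and $Y\in\Y'$, the Cauchy--Schwarz inequality gives
\[
|\tr(W\ct Y)|^2\le\lambda^2\Big\|\sum_{a,i}W_{ai}T_iv_a\Big\|^2.
\]
Replace $(W,Y)$ by $(UW,UY)$ and average over the signed permutation matrices $U$. The left side does not change. The average of $\overline{(UW)_{ai}}(UW)_{bj}$ is $\delta_{ab}(W\ct W)_{ij}/k$. Hence
\begin{equation}\label{eq:avg}
|\tr(W\ct Y)|^2\le\lambda^2\tr(WR\tp W\ct),\qquad\text{where }R_{ij}:=\frac1k\sum_{a=1}^k\langle T_iv_a,T_jv_a\rangle.
\end{equation}
Since $\Y'$ spans $\C^{k\times d}$, the matrix $R\tp$ is positive definite. Put $F=(R\tp)^{-1/2}$. Taking $W=YF^2$ in \eqref{eq:avg} gives $\hs{YF}\le\lambda$ on $\Y'$. Thus $r_k(\K,F)\le\lambda/(1-\varepsilon)$.

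Now let $Z=[z_1\ \cdots\ z_d]\in\Y_d(\K^*)$ and $A=\arr(Z)$. By \eqref{eq:polar},
\[
\hs{ZF\ict}^2=\sum_{i,j}\langle z_i,z_j\rangle R_{ij}
=\frac1k\sum_{a=1}^k\Big\|\Big(\sum_iA_i\otimes T_i\Big)(e_{d+1}\otimes v_a)\Big\|^2\le1.
\]
So $w_k(\K)\le\lambda/(1-\varepsilon)$, and we let $\varepsilon\to0$.
\end{proof}

\begin{remark}
Banded patterns, in the generalized sense of \cite{ZRQ}, already force a loss of at least $w(\K)$. Take $k=d$ and list the vertices $Y$ in a row, separated by copies of $\{1,\dots,k\}$. Let each $Y$ form a clique with the two adjacent copies, and prescribe its block by duplicating rows and columns. Duplicated vertices have equal columns in $V$, so the proof is unchanged.
\end{remark}

We next determine what a reduction to the PSD cone can achieve. A \emph{finite reduction with loss $\lambda>0$} consists of tuples $S,T\in(\HH^m)^{d+1}$ with $\tr(S_i\tp T_j)=\delta_{ij}$ for $0\le i,j\le d$, such that in every size $n$:
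\begin{itemize}
\item the lift $C\mapsto\sum_{i=0}^dC_i\otimes S_i$ sends $\K_n$ to PSD matrices;
\item the read-out $[M_{uv}]\mapsto\big([\tr(T_j\tp M_{uv})]_{u,v}\big)_{j=0}^d$, which acts on matrices with $m\times m$ blocks, sends PSD matrices into $\K[\lambda]$.
\end{itemize}
The read-out undoes the lift. Lifting, completing and reading out therefore shows that $\gamma(\K)\le\lambda$. The linear map of \cite{ZRQ} is a finite reduction with $d=1$, $m=2$ and $\lambda=1$.

\begin{proposition}\label{prop:barrier}
For every balanced matrix cone, the least loss of a finite reduction is exactly $d$.
\end{proposition}

\begin{proof}
Given a finite reduction, Lemma~\ref{lem:basic}(3) shows that $S\in\K^*$. The read-out of the PSD matrix $[e_ue_v\tp]_{u,v=1}^m$ is $T$, so $T\in\K[\lambda]$. As $\K$ is balanced, it contains $(T_0,-T_1/\lambda,\dots,-T_d/\lambda)$. Pairing this tuple with $S$ gives $1-d/\lambda\ge0$.

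Conversely, change the last $d$ coordinates so that $\pm e_i\in D_{\K}\subseteq[-1,1]^d$. Let $S$ be the direct sum of the $2d$ scalar tuples $(1,\pm e_i)$. Put $T_0=I/(2d)$ and $T_j=S_j/2$ for $j\ge1$. The lift of $C\in\K$ is, up to a permutation, $\bigoplus_{i,\pm}(C_0\pm C_i)\succeq0$. The read-out of a PSD matrix is
\[
\frac1{2d}\sum_{i,\pm}M_i^\pm\otimes(1,\pm d\,e_i),
\]
where the $M_i^\pm\succeq0$ are principal submatrices. This tuple lies in $\K[d]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:arrow}(2) and (4), Lemma~\ref{lem:fock} applies with $a=r_{k+1}(\K,F)$ and $b=r_d(\K^*,F\ict)$. Together with Lemmas~\ref{lem:lower}, \ref{lem:arrow}(4) and \ref{lem:dual}, this gives statement 1. Statement 2 follows from statement 1 and Proposition~\ref{prop:barrier}, applied to $\K$ and $\K^*$, because $w_k(\K)=w_k(\K^*)=w(\K)$ for $k\ge d$.

For statement 3, fix an invertible $F$ with rows $f_i\tp$. Put $r=r_d(\K,F)$ and $Z=F\tp/r$. For $B\in\B(\K)$,
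\[
\Big\|\sum_i\arr(Z)_i\otimes B_i\Big\|=\frac1r\Big\|\sum_if_i\otimes B_i\Big\|=\frac1r\max_{\|\xi\|=1}\hs{[B\xi]F}\le1.
\]
So $Z\in\Y_d(\K^*)$ by \eqref{eq:polar}, and $r\cdot r_d(\K^*,F\ict)\ge\hs{F\tp F\ict}$. The determinant of $F\tp F\ict$ has modulus one. By the arithmetic--geometric mean inequality, its Frobenius norm is at least $\sqrt d$. Hence $w(\K)\ge\sqrt d$.

Now suppose that $\K$ is closed under transposition. We use a maximal determinant argument in the manner of John. Since $\arr(Y)\tp=\arr(\overline Y)$, the set $\mathcal S$ of Lemma~\ref{lem:arrow}(3) is invariant under complex conjugation. It contains a positive definite matrix, so $\log\det$ has a unique maximizer $\Sigma$ on it. By uniqueness, $\Sigma$ is real. The first-order optimality condition is
\[
\tr(\Sigma^{-1}Y\ct Y)\le d\qquad\text{for all }Y\in\Y_d(\K).
\]
Thus $F=\Sigma^{-1/2}$ satisfies $r_d(\K,F)\le\sqrt d$. Write $\Sigma=Y\ct Y$ with $Y\in\Y_d(\K)$. For $Z\in\Y_d(\K^*)$, the identity $\Sigma=\Sigma\tp$ gives
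\[
\hs{ZF\ict}^2=\sum_{i,j}\langle z_i,z_j\rangle\Sigma_{ji}=\sum_{i,j}\langle z_i,z_j\rangle\langle y_i,y_j\rangle=\Big\|\sum_iz_i\otimes y_i\Big\|^2.
\]
This is at most one, as we see by applying $\sum_i\arr(Z)_i\otimes\arr(Y)_i$ to $e_{d+1}\otimes e_{d+1}$ and using \eqref{eq:polar}. Hence $w(\K)\le\sqrt d$.
\end{proof}

Without closure under transposition, the width can be linear in $d$.

\begin{example}[A gain bound]
Let $d=2m$ and $X_j=C_{2j-1}+\ii C_{2j}$, and put $X=[X_1\ \cdots\ X_m]$. The inequality
\[
\begin{bmatrix}C_0&X\\X\ct&I_m\otimes C_0\end{bmatrix}\succeq0
\]
defines a balanced matrix cone $\K$, whose ball is given by $\sum_jX_jX_j\ct\preceq I$. Let $Z\in\C^{m\times d}$ have columns $z_{2j-1}=e_j$ and $z_{2j}=-\ii e_j$. On the ball, $\sum_iz_i\otimes B_i=\sum_je_j\otimes X_j\ct$ is a contraction, so $Z\in\Y_m(\K^*)$. The tuple $\arr(Z/2)$ has $X_j=e_je_{m+1}\tp$, so $Z/2\in\Y_m(\K)$. For every invertible $F$ we have $\hs{ZF}\hs{ZF\ict}\ge\tr(Z\ct Z)=d$. Therefore $w(\K)\ge d/2$.
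\end{example}

\section{Cones defined by numerical ranges and phases}\label{sec:nr}

We now specialize to $\Lc(D)$. The finite sums $\sum_lP_l\otimes(1,x^{(l)})$ with $P_l\succeq0$ and $x^{(l)}\in D$ form a cone with a compact base, and its dual is $\Lc(D)$. So this cone is $\Lc(D)^*$. If $\sum_lP_l=I$, the isometry $\xi\mapsto(P_l^{1/2}\xi)_l$ exhibits such a tuple as a compression of a direct sum of scalar tuples $(1,x^{(l)})$. Consequently, for every $G\in\C^{d\times d}$,
\begin{equation}\label{eq:classical}
\hs{[A\eta]G}\le\max_{x\in D}\|x\tp G\|\qquad\big(A\in\B(\Lc(D)^*),\ \|\eta\|=1\big).
\end{equation}

\begin{corollary}\label{cor:lmi}
Let $D\subset\R^d$ be a symmetric body. Suppose that $C(x)=C_0+\sum_ix_iC_i$ has a chordal sparsity pattern and is PSD on $D$. Then $C$ is a sum of clique-supported affine matrix functions, each PSD on $D/(4\sqrt d)$. They can be chosen real if $C$ is real. For every such $D$, the number $4\sqrt d$ cannot be replaced by any $\lambda<\sqrt d$, even for real matrices whose pattern is a star.
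\end{corollary}

\begin{proof}
The decomposition is given by Theorem~\ref{thm:main}, and we may take real parts. For the last claim, choose coordinates in which \eqref{eq:john} holds, and put
\[
C(x)=\begin{bmatrix}1&h(x)\tp\\h(x)&I\end{bmatrix},\qquad h_l(x)=\sqrt{c_l}\,u_l\tp x.
\]
This is PSD on $D$, since $\|h(x)\|=\|x\|\le1$. Consider a decomposition valid on $D/\lambda$, and merge its summands so that there is one for each edge. The $l$th summand is $\left[\begin{smallmatrix}p_l&h_l\\h_l&1\end{smallmatrix}\right]$, where the affine functions $p_l$ sum to one. Evaluating at $\pm u_l/\lambda$ and averaging gives $p_l(0)\ge c_l/\lambda^2$. Summing over $l$ gives $\lambda^2\ge d$.
\end{proof}

Once the treewidth is bounded, completion and decomposition can behave very differently.

\begin{corollary}
For the Euclidean unit ball $D\subset\R^d$ and every $k\ge1$,
\[
\sqrt{\min\{k,d\}}\le\gamma_k(\Lc(D))\le4\sqrt{\min\{2k+2,d\}},\qquad\text{whereas}\quad\delta_k(\Lc(D))\ge\sqrt d.
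\]
\end{corollary}

\begin{proof}
Here $\Y_k=\{Y:\operatorname{Re}(Y\ct Y)\preceq I\}$, with the real part taken entrywise. The matrix $\operatorname{Re}(Y\ct Y)$ has rank at most $\min\{2k,d\}$. Taking $F=I$ and using \eqref{eq:classical} gives $w_k^2\le\min\{2k,d\}$.

For $k\le d$, averaging over the matrices $Y$ that select $k$ coordinates gives $r_k(\Lc(D),F)^2\ge(k/d)\hs F^2$. Each $e_i\tp$ lies in $\Y_1(\Lc(D)^*)$ by Lemma~\ref{lem:arrow}(2), so $r_d(\Lc(D)^*,F\ict)^2\ge\hs{F^{-1}}^2/d$. Since $\hs F\hs{F^{-1}}\ge d$, we get $w_k^2\ge k$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:lmi}.
\end{proof}

For several simultaneous phase bounds, the decomposition constant can be found exactly.

\begin{theorem}\label{thm:cube}
Let $d\ge2$ and $\mathbf Q=\{C:\pm C_j\preceq C_0\text{ for }j=1,\dots,d\}$. Then
\[
\delta_1(\mathbf Q)=\delta(\mathbf Q)=2\sqrt{d-1}.
\]
\end{theorem}

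In terms of phases, suppose that $H+\ii S_1,\dots,H+\ii S_d$ share a chordal sparsity pattern and have phases in $[-\theta,\theta]$, where $0<\theta<\pi/2$. They can then be split over the cliques, with one common splitting of $H$, into matrices with phases in $[-\theta',\theta']$, where $\tan\theta'=2\sqrt{d-1}\tan\theta$. No smaller $\theta'$ works for all trees.

\begin{proof}
Let $\Gamma$ be the free product of $d$ groups of order two, with generators $g_1,\dots,g_d$. Its Cayley graph is the $d$-regular tree. On $\ell^2(\Gamma)$, let $s_i$ and $t_i$ be left and right translation by $g_i$, and let $\Omega$ be the basis vector at the identity. We apply Lemma~\ref{lem:transfer} to $\K=\mathbf Q^*$.

Finite-dimensional compressions of $(s_i)$ lie in $\B(\mathbf Q)$, so Lemma~\ref{lem:basic}(3) allows $\alpha=1$. For Hermitian contractions $B_i$ and a vector $\psi=(\psi_g)_{g\in\Gamma}$, Kesten's theorem gives
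\[
\Big|\Big\langle\psi,\sum_i(B_i\otimes t_i)\psi\Big\rangle\Big|\le\sum_{g,i}\|\psi_g\|\,\|\psi_{gg_i}\|\le2\sqrt{d-1}\,\|\psi\|^2.
\]
So we may take $\beta=2\sqrt{d-1}$, and $\delta(\mathbf Q)=\gamma(\mathbf Q^*)\le2\sqrt{d-1}$.

Conversely, take a finite subtree of the Cayley graph. Let $C_0=I$, and let $C_i$ be the adjacency matrix of the edges labelled $g_i$. These edges form a matching, so $C\in\mathbf Q$. Consider a decomposition in $\mathbf Q[\lambda]$ with one summand per edge. On an edge $\{u,v\}$ labelled $g_i$, the zeroth matrix is $\operatorname{diag}(p,q)$ and the $i$th matrix has off-diagonal entry $1$. Lemma~\ref{lem:basic}(1) gives $1\le\lambda\sqrt{pq}$. Hence $2x_ux_v\le\lambda(px_u^2+qx_v^2)$ for every real vector $x$. Summing over the edges shows that $\lambda$ is at least the spectral radius of the subtree. The supremum of these radii is $2\sqrt{d-1}$.
\end{proof}

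The upper bound extends to bodies that are not symmetric, at a cost that is necessary in general.

\begin{proposition}
Suppose that the ellipsoid of least volume containing a body $D\subset\R^d$ is centered at the origin, and that $-D\subseteq sD$. Then $\gamma(\Lc(D))$ and $\delta(\Lc(D))$ are at most $4\sqrt{sd}$. For all integers $m,p\ge2$ there is such a body with $s=2m-1$, $d=m(p+1)-1$ and $\delta_1(\Lc(D))\ge\sqrt{sd}/6$.
\end{proposition}

\begin{proof}
Choose coordinates in which \eqref{eq:john} holds. For $B\in\B(\Lc(D))$ and $u\in D$, the matrix $B(u)=\sum_iu_iB_i$ satisfies $-I\preceq B(u)\preceq sI$. Thus $B(u)^2\preceq sI+(s-1)B(u)$, and
\[
\sum_iB_i^2=\sum_lc_lB(u_l)^2\preceq sd\,I.
\]
By this and \eqref{eq:classical}, Lemma~\ref{lem:fock} applies to both $\Lc(D)$ and $\Lc(D)^*$, with $F=I$ and $ab=\sqrt{sd}$.

For the lower bound, let $D$ consist of the points $(t_j,z_j)_{j=1}^m$ with $z_j\in\R^p$, $\|z_j\|\le t_j$ and $\sum_jt_j=1$. Take as origin the point with all $t_j=1/m$ and $z_j=0$. It is the only point of $D$ fixed by all symmetries of $D$, so it is the center of the least ellipsoid. Direct substitution gives $-D\subseteq(2m-1)D$.

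The matrix $\left[\begin{smallmatrix}t_1&z_1\tp\\z_1&t_1I\end{smallmatrix}\right]$ is PSD on $D$ and its pattern is a star. Decompose it on $D/\lambda$, and let $q_l$ be the upper left entry of the $l$th edge summand. Let $x^\circ\in D/\lambda$ be the image of the point with $t_1=1$ and $z_1=0$. Its coordinate $t_1$ equals $\tau=1/m+(1-1/m)/\lambda$. Changing $z_1$ to $\pm e_l/\lambda$ keeps the point in $D/\lambda$, so $q_l(x^\circ)\ge1/(\lambda^2\tau)$. Since $\sum_lq_l(x^\circ)=\tau$, we obtain $\lambda\tau\ge\sqrt p$. Hence
\[
\lambda\ge m(\sqrt p-1)\ge m\sqrt{2(p+1)}/6\ge\sqrt{sd}/6.\qedhere
\]
\end{proof}

\section{Undecidability of exact completability}\label{sec:undec}

One may also ask whether clique blocks in one given cone always guarantee a completion in a second given cone. We show that this question has no algorithmic answer.

\begin{theorem}\label{thm:undec}
No algorithm decides the following problem. The input is a polytope $D\subset\R^d$ with real algebraic vertices, with the origin in its interior, and with $\Lc(D)^*\subseteq\Lc(D)$. The question is whether every block tridiagonal partial tuple with $3\times3$ blocks, whose clique blocks lie in $\Lc(D)^*$, has a completion in $\Lc(D)$.
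\end{theorem}

A \emph{synchronous correlation} is a finite array $p(a,b|x,y)\ge0$ with $\sum_{a,b}p(a,b|x,y)=1$, and with $p(a,b|x,x)=0$ for $a\ne b$. Let $\mathfrak A$ be the universal unital $C^*$-algebra generated by projections $E_a^x$ with $\sum_aE_a^x=1$ for each $x$. Call $p$ \emph{tracial} if $p(a,b|x,y)=\omega(E_a^xE_b^y)$ for some tracial state $\omega$ on $\mathfrak A$.

We use two known results. A synchronous correlation is tracial if and only if it is a commuting-operator correlation \cite[Section~5]{PSSTW}. The latter property is undecidable for synchronous correlations with real algebraic entries \cite[Theorem~1.1 and the remarks after it]{FMS}.

\begin{proof}
\emph{Construction of $D$.} Regard $p$ as a matrix indexed by $(x,a)$ and $(y,b)$. If it is not symmetric and PSD, then it is not tracial. Otherwise, compute real algebraic vectors $v_a^x$ that span $\R^{d+1}$ and have Gram matrix $p$. The sums $\sum_av_a^x$ are unit vectors with mutual inner products $1$. They therefore equal a single vector, which we take to be $e=(1,0,\dots,0)$. If $d=0$, then $p$ is deterministic and hence tracial, so assume $d\ge1$.

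We have $\langle e,v_a^x\rangle=\|v_a^x\|^2$. Each nonzero $v_a^x$ is thus a positive multiple of a vector $(1,z)$. Let $D$ be the convex hull of these points $z$. The origin is interior to $D$, because the $v_a^x$ span $\R^{d+1}$ and sum to a multiple of $e$. Write $C\cdot v=\sum_iv_iC_i$. Then
\[
\Lc(D)^*=\Big\{\sum_{x,a}P_a^x\otimes v_a^x:P_a^x\succeq0\Big\}\subseteq\Lc(D)=\{C:C\cdot v_b^y\succeq0\text{ for all }y,b\}.
\]
We show that $D$ has the completion property in the theorem if and only if $p$ is tracial.

\emph{A trace gives completions.} In the GNS representation of $\omega$, the $E_a^x$ generate a von Neumann algebra $\M$ on which the trace is faithful. So $v_a^x\mapsto E_a^x$ extends to a linear isometry from $\R^{d+1}$ into the self-adjoint part of $\M$, with the inner product $\omega(ST)$. Let $s_0,\dots,s_d$ be the images of the standard basis. If $C$ has clique blocks in $\Lc(D)^*$, then $\sum_iC_i\otimes s_i$ has positive clique blocks. Let $\widehat M$ be its completion from Lemma~\ref{lem:vn}. The tuple $(\widehat C_i)_{uv}=\omega(s_i\widehat M_{uv})$ completes $C$, and
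\[
\widehat C\cdot v_b^y=[\omega(E_b^y\widehat M_{uv}E_b^y)]_{u,v}\succeq0.
\]

\emph{Completions give a state.} A \emph{gate} is a unitary $\sum_aE_a^x\otimes X_a\tp$ in $\mathfrak A\otimes\C^{3\times3}$, where $x$ is fixed and each $X_a$ is unitary. The inverse of a gate is a gate. Let $\mathcal U$ be the group of all products of gates.

Given gates $U_1,\dots,U_N$, where $U_t$ has data $x_t$ and $X_{t,a}$, prescribe the diagonal blocks $I_3\otimes e$ and the $(t-1,t)$ blocks $\sum_aX_{t,a}\otimes v_a^{x_t}$. The clique blocks are
\[
\sum_a\begin{bmatrix}I&X_{t,a}\\X_{t,a}\ct&I\end{bmatrix}\otimes v_a^{x_t}\in\Lc(D)^*.
\]
Let $V\ct(I,T)V$ be a completion in $\Lc(D)$, with $T\in\B(\Lc(D))$, and let $\eta_0,\dots,\eta_N$ be the block columns of $V$. The matrices $Q_b^y=(I,T)\cdot v_b^y$ are PSD, sum over $b$ to $I$, and satisfy
\begin{equation}\label{eq:moments}
\eta_t\ct Q_b^y\eta_t=\|v_b^y\|^2I,\qquad\eta_{t-1}\ct Q_b^y\eta_t=\sum_ap(a,b|x_t,y)X_{t,a}.
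\end{equation}
By Naimark dilation we may assume that the $Q_b^y$ are projections; the dilating isometries for different $y$ can be made equal by unitary conjugation. These projections define a representation of $\mathfrak A$.

Expanding with \eqref{eq:moments} and synchronicity gives $\hs{Q_a^{x_t}(\eta_t-\eta_{t-1}X_{t,a})}^2=0$. Hence $\eta_t=\sum_aQ_a^{x_t}\eta_{t-1}X_{t,a}$. The unit vectors $\xi_t=3^{-1/2}\sum_j\eta_te_j\otimes e_j$ therefore satisfy $\xi_t=U_t\xi_{t-1}$. Let $\psi$ be the vector state of $\xi_0$, and let $e_{ij}$ be the $3\times3$ matrix units. Since $\eta_t\ct\eta_t=I$,
\begin{equation}\label{eq:orbit}
\psi\big(W^*(1\otimes e_{11})W\big)=1/3
\end{equation}
for every partial product $W=U_t\cdots U_1$. If moreover $U_{t-1}\cdots U_1=1$ and $U_t=(1-2E_a^x)\otimes I$, then \eqref{eq:moments} gives
\begin{equation}\label{eq:match}
\psi(E_b^yE_a^x\otimes I)=p(a,b|x,y)\qquad\text{for all }y,b.
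\end{equation}

A single sequence of gates can include such a step for every $(x,a)$, and its partial products can visit any given finite subset of $\mathcal U$. By weak-$*$ compactness, some state $\psi$ satisfies \eqref{eq:match} for all $x,a$ and \eqref{eq:orbit} for all $W\in\mathcal U$. Both properties survive averaging over conjugation by the unitaries $1\otimes X$. So we may assume that $\psi=\omega\otimes\frac13\tr$ for a state $\omega$ on $\mathfrak A$.

\emph{The state is a trace.} Put $\mathfrak A_x=\operatorname{span}_a\{E_a^x\}\otimes\C^{3\times3}$. In \eqref{eq:orbit}, take $W=\exp(\tau_1Z_1)\cdots\exp(\tau_rZ_r)$ with skew-adjoint $Z_j\in\mathfrak A_{x_j}$. Differentiating once in each $\tau_j$ at zero gives
\[
\psi\big([Z_r,[\dots,[Z_1,1\otimes e_{11}]\dots]]\big)=0\qquad(r\ge1).
\]
By multilinearity and the Jacobi identity, this holds for all $Z_j$ in the complex Lie algebra generated by the $\mathfrak A_x$. For distinct $i,j,l$ we have $[u\otimes e_{il},u'\otimes e_{lj}]=uu'\otimes e_{ij}$. So that Lie algebra contains $u\otimes e_{ij}$ for every word $u$ in the $E_a^x$ and all $i\ne j$. Finally,
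\[
[u'\otimes e_{21},[u\otimes e_{12},1\otimes e_{11}]]=uu'\otimes e_{11}-u'u\otimes e_{22}.
\]
Thus $\omega(uu')=\omega(u'u)$ for all words, and $p$ is tracial by \eqref{eq:match}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For balanced matrix cones, the worst-case losses in chordal completion and decomposition are both within a factor $4$ of the width. The width is $\sqrt d$ when the cone is also closed under transposition. The exact theory of phase-bounded cones is the case $d=1$, where the lower bound $\sqrt d$ meets the upper bound $d$.

Some questions remain open. Theorems~\ref{thm:main} and~\ref{thm:cube} place the best universal constant in $\delta(\K)\le c\,w(\K)$ between $2$ and $4$, and we do not know its value. We have no matching cone-by-cone bounds when $\K$ is not balanced. Theorem~\ref{thm:undec} concerns two different cones, so it does not settle whether $\gamma(\K)$ is computable for a single balanced cone.

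\appendix
\section{Proofs of Lemmas~\ref{lem:basic} and~\ref{lem:dual}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Sums of congruences show that $P\otimes v\in\K$ whenever $P\succeq0$ and $v\in\K_1$, and that $\K$ is closed under direct sums. If $C\in\K_n$, then $\xi\ct C\xi\in\K_1$ for every $\xi$. Hence $C_0\succeq0$ and $\pm C_i\preceq cC_0$, where $c$ depends only on $D_{\K}$.

Let $X$ be the pseudoinverse of $V=C_0^{1/2}$, and put $B_i=XC_iX$. Then $C=V\ct(I,B)V$, and $(I,B)=XCX+(I-XC_0X,0)\in\K$. This proves statement 1.

The same bounds show that $\B_n(\K)$ is compact. Choose $\varepsilon>0$ with $\pm\varepsilon e_i\in D_{\K}$ for all $i$. If every $\|B_i\|\le\varepsilon/d$, then
\[
(I,B)=\frac1{2d}\sum_{i,\pm}\Big(I\pm\frac d\varepsilon B_i\Big)\otimes(1,\pm\varepsilon e_i)\in\K.
\]
So the origin is interior. For a contraction $X$ we have $(I,X\ct BX)=X\ct(I,B)X+(I-X\ct X,0)$. This proves statement 2.

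The pairing is real, symmetric and nondegenerate, so $\K^{**}=\K$. Pairing $X\ct AX$ with $C$ is the same as pairing $A$ with $\overline XCX\tp$. Also, $\K_1^*$ is the cone over the negative of the polar of $D_{\K}$. So $\K^*$ is a matrix cone, and the formula for $\K[\lambda]^*$ is immediate. Finally, the quadratic form of $\sum_iA_i\otimes C_i$ at the vector $\sum_ae_a\otimes Xe_a$ equals the pairing of $A$ with $X\ct CX$. This proves the last equivalence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Identify partial tuples with pattern $\G$ and tuples with sparsity pattern $\G$. In this space consider four cones:
\begin{itemize}
\item $\mathrm{Sp}(\K)$, the sparse elements of $\K$;
\item $\mathrm{Dec}(\K)$, the sums of clique-supported elements of $\K$;
\item $\mathrm{Loc}(\K)$, the partial tuples with clique blocks in $\K$;
\item $\mathrm{Com}(\K)$, the partial tuples with a completion in $\K$.
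\end{itemize}
All four are closed, because $\tr C_0$ bounds the norm on $\K_n$ up to a constant. This gives the attainment of the infima. Directly from the definitions, $\mathrm{Dec}(\K)^*=\mathrm{Loc}(\K^*)$ and $\mathrm{Com}(\K^*)^*=\mathrm{Sp}(\K)$. Therefore
\begin{align*}
\mathrm{Sp}(\K)\subseteq\mathrm{Dec}(\K[\lambda])
&\iff\mathrm{Loc}(\K^*[1/\lambda])\subseteq\mathrm{Com}(\K^*)\\
&\iff\mathrm{Loc}(\K^*)\subseteq\mathrm{Com}(\K^*[\lambda]).\qedhere
\end{align*}
\end{proof}

\end{document}
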